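# Approximate Counting and Sampling of All Optimal Solutions by Dynamic Programs with Hereditary Pruning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dynamic program may discard a partial solution when those it keeps do at least as well. It then finds one optimal solution and may lose nearly all the others. This paper shows that the loss can be repaired approximately, with polynomial overhead. The programs considered are acyclic and combine partial solutions only over disjoint sets of decisions. Their pruning must be *hereditary*: it must be valid, and leave few entries, on every subset of the partial solutions of a state. From such a pruning rule, together with routines that resolve duplicates and recognize optimal solutions, we obtain a randomized algorithm that estimates the number of optimal solutions within a factor 1±ε and samples them almost uniformly.

Every such program with monotonic cost functions has a hereditary rule, even if it is nonserial and derives a solution in many ways. So does every such program that prunes to representative sets. One consequence is a fully polynomial randomized approximation scheme for the upper tail of the longest path in an acyclic network with independent, finitely supported arc lengths. Another is an approximate count of the optimal traveling salesman tours in time 4.28^k times a polynomial, given a path decomposition of width k.

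## 1. Introduction

In (Karp and Held 1967) a dynamic program is modeled as a finite automaton with a monotonic cost function. Building on (Ibaraki 1972), the report (Smith 1980) distinguishes two senses in which such a process represents an optimization problem. The tables of a *strong* representation yield every optimal solution, and those of a *weak* representation yield at least one. Smith associates the first with strict monotonicity and Bellman's principle of optimality, and the second with monotonicity and a generalized principle.

This leaves the question of what a weak representation can tell us about the optimal solutions it discards. The question now reaches well beyond monotonic costs. Many fast dynamic programs are weak by design, since they retain only a small *representative set* of partial solutions (Monien 1985, Bodlaender et al. 2015, Fomin et al. 2016).

An exact recovery is too much to ask. A strong representation may need exponentially more states, and exact counting is #P-hard (section 3). Theorem 1 shows that an approximate recovery is possible whenever the program is acyclic, combines disjoint sets of decisions, and has hereditary pruning. The pruning rule is used as a black box. The tables grow by a factor polynomial in the size of a derivation, the description length of a solution, the logarithm of the number of states, and 1/ε. The theorem is therefore also useful for programs of exponential size.

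Approximate counting has previously been obtained for particular kinds of dynamic programs.

* Programs with one numerical resource, in which each solution has one derivation, are treated in (Dyer 2003, Gopalan et al. 2011, Mihalák et al. 2013).
* Programs with many derivations but no costs are treated in (Arenas et al. 2021a, 2021b) for word and tree automata, and in (Meel and de Colnet 2024) for context-free grammars and decomposable circuits.
* A counting version of representative sets for set disjointness is constructed in (Lokshtanov et al. 2021).

Two general results are also close. Brakensiek and Guruswami (2025) prove that hereditarily small representative sets imply the existence of small weighted sparsifiers for a single set system. Dell et al. (2022) reduce approximate counting of witnesses of size k to a colorful decision problem, with an overhead that includes a factor k^{O(k)}.

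Theorem 2 combines the two features of the first and second groups. It allows arbitrary monotonic costs together with many derivations, for serial and nonserial programs alike. It is randomized, and it does not improve the running times of those special cases. Theorem 3 covers representative sets for an arbitrary compatibility relation, including those obtained by linear algebra. These theorems and their applications appear to be new.

Three ideas in the proof are borrowed. Setting aside several certificates and halving the remainder comes from graph sparsification (Fung et al. 2011, Koutis and Xu 2016). The quantity κ of section 4 is the reciprocal of the sensitivity of (Langberg and Schulman 2010). Bounding a second moment through the common subtrees of two derivations follows (Meel and de Colnet 2024). The step that joins them is lemma 4, which shows that repeated pruning keeps the sampling weights under control although the algorithm never computes a sensitivity.

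## 2. Definitions.

Let E be a finite set of primitive decisions. Solutions and partial solutions are subsets of E. The input data are fixed throughout, and every object below may depend on them.

A *decision scheme* is a finite acyclic directed graph whose vertices are called *states*. One state q* is *final*. Each state q has a nonempty *scope* E(q) ⊆ E and a family L(q) of subsets of E(q). There are three kinds of states.

* An *initial state* has no predecessors, and L(q) is given as a list.
* A *choice state* has predecessors q₁,…,q_k. Here E(q) = ⋃E(qᵢ) and L(q) = ⋃L(qᵢ).
* A *product state* has two predecessors q₁, q₂ with disjoint scopes. Here E(q) = E(q₁)∪E(q₂) and L(q) = {x₁∪x₂ | x₁∈L(q₁), x₂∈L(q₂)}.

The families at a choice state may overlap. A *selector* assigns to each choice state q and each x∈L(q) a predecessor σ(q,x) whose family contains x. If the families are disjoint, the selector is unique and never has to be computed.

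A *node* is a pair v = (q,x) with x∈L(q), and its scope is E(q). At an initial state it has no children. At a choice state it has the child (σ(q,x),x). At a product state it has the two children (qᵢ, x∩E(qᵢ)). The *derivation* D(v) consists of v and all its descendants. Two facts follow by induction.

**(D1)** If neither of two nodes of a derivation descends from the other, their scopes are disjoint.

**(D2)** If (q′,x′)∈D(q,x), then E(q′) ⊆ E(q) and x′ = x∩E(q′).

Since scopes are nonempty and the scheme is acyclic, D(v) is a tree in which no state occurs twice. We write N for the number of states and d ≤ N for a bound on the number of nodes in a derivation.

To handle probabilities as well as counts, give each e∈E a positive integer *mass* μₑ. Put μ(x) = ∏_{e∈x} μₑ, and for a family T put μ(T) = Σ_{x∈T} μ(x). Let

m = Σ_{e∈E} ⌈log₂(1+μₑ)⌉,

so that μ(L(q)) ≤ 2^m for every q. With unit masses, μ(T) = |T| and m = |E|.

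As an example, take a finite automaton, possibly nondeterministic, and a horizon n. Identify the sequence a₁…aₙ with the set {(1,a₁),…,(n,aₙ)}. The start state at stage 0 has the family {∅} and a scope consisting of one dummy decision. For each stage i and each transition from q′ to q on a, form the product of (i−1,q′) with an initial state whose only member is {(i,a)}. The state (i,q) is the choice among these products, and q* is the choice among the accepting states at stage n. Unreachable states are omitted. Then L(q*) is the set of accepted sequences of length n, and d = O(n).

## 3. Weak representations by a decision scheme.

Let O ⊆ L(q*) be the set of solutions of interest, for instance the optimal ones. A *requirement* at q is meant to be the set of partial solutions that suit one way of continuing from q. Formally, a *system of requirements* for O consists of a selector σ and, for each q, a collection R(q) of subsets of L(q), satisfying the following conditions.

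**(R1)** O∈R(q*).

**(R2)** If q is a product state and x₁∪x₂∈T∈R(q), where xᵢ∈L(qᵢ), then the *sections* {x∈L(q₁) | x∪x₂∈T} and {x∈L(q₂) | x₁∪x∈T} belong to R(q₁) and R(q₂) respectively.

**(R3)** If q is a choice state and x∈T∈R(q), then some T′∈R(σ(q,x)) satisfies x∈T′ ⊆ T.

A *hereditary pruning rule* π_q of size b_q maps every nonempty X ⊆ L(q) to a nonempty subset π_q(X) with at most b_q members, so that

X∩T ≠ ∅ implies π_q(X)∩T ≠ ∅, for all T∈R(q).  (1)

A scheme with a system of requirements and such a rule at every state is a *hereditary weak representation* of O. Condition (1) plays the role of the generalized principle of optimality: if a continuation can succeed with a member of X, it can succeed with a member that is kept. The requirements are used only in the analysis, and there may be exponentially many of them.

The ordinary dynamic program visits the states in topological order. At each state it takes the given list, or the union or product of the tables of the predecessors, and applies π_q once.

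**Proposition 1.** The table of q in the ordinary dynamic program meets every nonempty T∈R(q). In particular, the program finds a member of O if there is one.

proof: By (1) it suffices to show that T is met before pruning. This is clear at an initial state, and follows from (R3) and induction at a choice state. At a product state take x₁∪x₂∈T. By (R2) and induction we can replace first x₁ and then x₂ by a table entry while remaining in T. QED

Two standard examples show what can be expected beyond this.

First, the recovery cannot be exact. Let the cost of a₁…aₙ∈{0,1}ⁿ be max(W, Σpᵢaᵢ), with W and the pᵢ positive integers. This is a monotonic process with one state per stage. Its optimal sequences are the solutions of a knapsack inequality, so counting them is #P-hard.

Now take n = 2k and W = 2^k−1, and let the weights be 1,2,…,2^{k−1} repeated twice. The optimal sequences are the pairs (u,u′) of k-bit numbers with u+u′ ≤ W. The tables of a strong representation form an automaton accepting exactly these. If u<v, accepting runs on (u,W−u) and (v,W−v) cannot share their middle state, since (v,W−u) would then be accepted. Hence 2^k states are necessary.

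Second, heredity cannot be dropped. Let L(i) consist of all subsets of the first i vertices of a graph, and let O be the family of independent sets. The complete family L(i) can validly be pruned to the single member ∅. Yet |O| has no fully polynomial randomized approximation scheme (FPRAS) unless NP = RP (Dyer et al. 2002).

## 4. Approximately strong representations.

Fix a hereditary weak representation of O and an integer t ≥ 1. A *pass* visits the states in topological order and gives every node v a *weight* w(v)∈{0,1,2,4,…}. The table of q stores only the nodes of positive weight. At each state there are two steps.

**Step 1.** At an initial state give every node weight 1. At any other state give every node the product of the weights of its children. The nodes of positive weight are the *candidates*. They are formed from the tables of the predecessors.

**Step 2.** For j = 0,1,2,… let X be the set of x whose current weight satisfies

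2^j ≤ μ(x)w(q,x) < 2^{j+1}.

Call this set *level j*. Remove π_q(X) from X, and repeat until this has been done t times or X is empty. The removed members keep their present weights permanently. For each x still in X toss an independent fair coin, and multiply w(q,x) by 0 or by 2 accordingly. The survivors join level j+1.

Every nonempty level fixes the weight of at least one candidate, so a pass uses a bounded number of coins. Its output is

Y = Σ_{s∈O} μ(s)w(q*,s).

Let ξ(v) be the product of the multipliers applied to v in step 2, with ξ(v) = 1 if there are none. For a set F of nodes write ξ(F) = ∏_{v∈F} ξ(v).

**Lemma 1.** For every node, w(v) = ξ(D(v)). For every fixed set F of nodes, 𝔼ξ(F) = 1.

proof: The first statement follows from step 1 by induction. For the second, expose the coins one at a time. Whether another coin is tossed, and for which node, is determined by the earlier coins. Its multiplier has conditional mean 1. The running product of the multipliers belonging to F is therefore a martingale of bounded length. QED

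Thus 𝔼Y = Z, where Z = μ(O). The difficulty is that solutions share partial solutions, so their weights are correlated.

Call v = (q,x) *live* if x belongs to some member of R(q). By (R2) and (R3), descendants of live nodes are live. For a live node define

κ(v) = min { μ(T)/μ(x) | x∈T∈R(q) },  λ(v) = max(1, κ(v)/d).

Note that κ(v) ≥ 1. It measures how many substitutes x has in every use to which it can be put. For a set U of live nodes, let κ(U) and λ(U) denote the products over U, and let E(U) be the union of their scopes.

**Lemma 2.** Let x∈T∈R(q), and let U ⊆ D(q,x) consist of nodes with pairwise disjoint scopes. Then the members of T that agree with x outside E(U) have total mass at least κ(U)μ(x).

proof: Use induction on q. If U is empty, x itself suffices. If (q,x)∈U, then U has no other member. All of T agrees with x outside E(q), and μ(T) ≥ κ(q,x)μ(x) by definition. These two cases cover the initial states.

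In the remaining case U consists of proper descendants of (q,x). At a choice state, apply the induction hypothesis to the set T′ of (R3).

At a product state write x = x₁∪x₂ and U = U₁∪U₂, with Uᵢ ⊆ D(qᵢ,xᵢ). Apply the hypothesis to the section of T through x₂. It gives partial solutions x₁′, of total mass at least κ(U₁)μ(x₁), that agree with x₁ outside E(U₁) and satisfy x₁′∪x₂∈T.

For each such x₁′, the section of T through x₁′ contains x₂. The hypothesis gives partial solutions x₂′, of total mass at least κ(U₂)μ(x₂), that agree with x₂ outside E(U₂) and satisfy x₁′∪x₂′∈T. Since the scopes of q₁ and q₂ are disjoint, the sets x₁′∪x₂′ are distinct and their masses multiply. QED

Taking U to be the set of children of a live node v, and T to attain κ(v), gives κ(v) ≥ κ(U). Since d ≥ 1 and all values of κ are at least 1, it follows that

λ(v) ≥ ∏_{u a child of v} λ(u).  (2)

For x,x′∈L(q), the intersection D(q,x)∩D(q,x′) is closed under taking descendants. It is therefore a disjoint union of trees D(u). Let M(x,x′) be the set of their roots. By (D1) these roots have pairwise disjoint scopes.

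**Lemma 3.** If x∈T∈R(q), then

Σ_{x′∈T} μ(x′) λ(M(x,x′)) ≤ 3μ(T).

proof: Fix U ⊆ D(q,x) with pairwise disjoint scopes, and let T_U = {x′∈T | U ⊆ D(q,x′)}. By (D2) all members of T_U agree on E(U), so distinct members differ outside E(U). The subsets of T that lemma 2 supplies for them are therefore disjoint. Hence

κ(U)μ(T_U) ≤ μ(T).  (3)

Since λ(u) ≤ 1+κ(u)/d, we have

λ(M(x,x′)) ≤ Σ_{U⊆M(x,x′)} d^{−|U|} κ(U).

Multiply by μ(x′), sum over x′∈T, and interchange the sums. By (3) the result is at most

μ(T) Σ_{U⊆D(q,x)} d^{−|U|} ≤ (1+1/d)^d μ(T) ≤ 3μ(T). QED

Call a live node v *heavy* if its final weight exceeds λ(v). For s∈O let I_s be the indicator of the event that D(q*,s) contains no heavy node. We abbreviate w(q*,s) to w(s).

**Lemma 4.** For every s∈O,

𝔼[w(s) I_s Y] ≤ 3Z,  (4)

𝔼[w(s)(1−I_s)] ≤ 12d²/t.  (5)

proof: Write D = D(q*,s). Let v = (q,x)∈D, and let v′ = (q,x′) be any node at the same state.

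Consider a node u∈D∩D(v′). Its scope is a nonempty subset of E(q), so by (D1) it is comparable with v in the tree D. Its state is q or precedes q, so it is not a proper ancestor of v. Thus D∩D(v′) = D(v)∩D(v′). Lemma 1 now gives

w(s)w(v′) = ξ(D∪D(v′)) · ∏_{u∈M(x,x′)} w(u).

The first factor on the right is nonnegative and has mean 1. Consequently, if H is any event on which no node of M(x,x′) is heavy, then

𝔼[w(s) w(v′) 1_H] ≤ λ(M(x,x′)).  (6)

To obtain (4), take v = (q*,s) and H = {I_s = 1}. Multiply (6) by μ(x′), sum over x′∈O, and apply lemma 3 with T = O.

For (5), let H_v be the event that v is heavy and none of its proper descendants is heavy. If I_s = 0, then H_v occurs for some v∈D. Fix v = (q,x)∈D, and fix a requirement T containing x with μ(T) = κ(v)μ(x).

Suppose that H_v occurs. By (2), the weight of v after step 1 was at most λ(v). Hence v won at least one coin toss. Just before its last toss its weight was w(v)/2, so it was then in a level j with 2^j > μ(x)w(v)/4.

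At that level x remained in X through all t prunings. Thus X met T at each of them. By (1), each of the t disjoint sets removed contains a member of T, and this member is not x. Each such member x′ has μ(x′)w(q,x′) ≥ 2^j at the end of the pass. Since w(v) > κ(v)/d, we conclude that on H_v

Σ_{x′∈T, x′≠x} μ(x′)w(q,x′) ≥ t·2^j > tμ(T)/(4d).  (7)

For x′ ≠ x, the set M(x,x′) consists of proper descendants of v. So (6) applies with H = H_v. Combining (7), (6) and lemma 3,

𝔼[w(s) 1_{H_v}] ≤ (4d/(tμ(T))) Σ_{x′∈T, x′≠x} μ(x′) λ(M(x,x′)) ≤ 12d/t.

Summing over the at most d nodes of D proves (5). QED

**Theorem 1.** Given a hereditary weak representation of O and 0<ε<1, there is a randomized algorithm with the following properties.

(a) With probability at least 3/4 it returns a number between (1−ε)μ(O) and (1+ε)μ(O).

(b) It also returns a member of O or reports failure. Every s∈O is returned with probability at least (1−ε)μ(s)/μ(O).

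(c) It makes O(ε⁻²) passes. There is a number

K = O( d² ε⁻¹ (m + log(2N/ε)) )

such that, in each pass, the table of q has at most Kb_q entries and π_q is called at most K times, always on a subset of the candidates at q.

Besides the scheme and the masses, the algorithm uses only the pruning rules, the selector and a membership test for O. In particular it is an FPRAS for μ(O) if these routines run in polynomial time, and m, the size of the scheme and the b_q are polynomially bounded.

proof: Put η = ε/24, t = ⌈12d²/η⌉ and r = ⌈3/η²⌉. Make r independent passes, and let Ȳ and w̄(s) be the averages of Y and w(s). Return Ȳ. If Ȳ>0, also return s∈O with probability μ(s)w̄(s)/Ȳ. Otherwise report failure. If O is empty then Ȳ = 0, so assume Z>0. We first analyze the algorithm with no limit on the levels.

Write Y = Y₁+Y₂, where Y₁ = Σ_{s∈O} μ(s)w(s)I_s. By lemma 4,

𝔼Y₁² ≤ 𝔼[Y₁Y] ≤ 3Z²  and  𝔼Y₂ ≤ ηZ.

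The average of r copies of Y₁ has standard deviation at most ηZ. The average of r copies of Y₂ is nonnegative, so its mean absolute deviation is at most 2ηZ. Hence 𝔼|Ȳ−Z| ≤ 3ηZ, and Markov's inequality gives

Pr(|Ȳ−Z| > εZ) ≤ 1/8.  (8)

Next fix s∈O, and let B be the value of w(s)I_s in the first pass. By lemma 1 and (5), 1−η ≤ 𝔼B ≤ 1. By (4) and the independence of the passes,

𝔼[BȲ] ≤ 3Z/r + Z ≤ (1+η²)Z.

Interpret 0/0 as 0, and note that B>0 implies Ȳ>0. Symmetry among the passes and the Cauchy–Schwarz inequality give

Pr(s is returned) ≥ μ(s) 𝔼[B/Ȳ] ≥ μ(s)(𝔼B)²/𝔼[BȲ] ≥ (1−2η)μ(s)/Z.  (9)

It remains to limit the work. Let J = 2m + ⌈log₂(rN/η)⌉. If a level j ≥ J is ever nonempty at q, then the finished table of q contains an entry with μ(x)w(q,x) ≥ 2^J. By lemma 1, the sum of μ(x)w(q,x) over that table has mean μ(L(q)) ≤ 2^m. The probability that this happens at any state in any pass is therefore at most

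rN·2^{m−J} ≤ η2^{−m}.

Modify the algorithm so that it stops, returns 0 and reports failure as soon as such a level appears. The error probability in (8) stays below 1/4, which proves (a). Since μ(s)/Z ≥ 2^{−m}, the bound in (9) stays at least (1−3η)μ(s)/Z, which proves (b). Only the levels 0,…,J−1 are processed, each with at most t prunings. This proves (c) with K = Jt. QED

Part (b) is the sense in which the representation becomes strong. With unit masses, every member of O is obtained from the tables with at least 1−ε times its fair probability. The output distribution is in particular within total variation distance ε of uniform.

## 5. Representations with monotonic cost functions.

A *monotonic cost structure* on a scheme assigns costs c_q(x), taken from any totally ordered set, as follows. At an initial state they are listed. At a choice state, c_q(x) is the least cost of x among the predecessors that contain it. At a product state,

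c_q(x₁∪x₂) = h_q(c_{q₁}(x₁), c_{q₂}(x₂)),

where h_q is nondecreasing in each argument on the costs that occur. Neither strictness nor additivity is assumed.

**Theorem 2.** Let a decision scheme have a monotonic cost structure. Let O be the set of optimal members of L(q*), or the set of those whose cost is at most a given bound. Then conclusions (a) and (b) of theorem 1 hold. The number of steps is polynomial in the size of the scheme, m and 1/ε, where evaluating an h_q or comparing two costs counts as one step.

proof: Let R(q) consist of the sets T ⊆ L(q) that are closed downward in cost, meaning that x∈T and c_q(x′) ≤ c_q(x) imply x′∈T. Condition (R1) is clear. Condition (R2) follows from the monotonicity of h_q.

At a choice state, let σ(q,x) be the first predecessor q′ that attains c_q(x). Given x∈T∈R(q), put

T′ = {x′∈L(q′) | c_{q′}(x′) ≤ c_{q′}(x)}.

Then x∈T′∈R(q′). Each x′∈T′ has c_q(x′) ≤ c_{q′}(x′) ≤ c_q(x), so T′ ⊆ T. This proves (R3).

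Let π_q keep one cheapest member of X. Then (1) holds with b_q = 1.

To compute c_q(x) and σ(q,x), visit the states q′ leading to q in topological order. For each, record whether x∩E(q′)∈L(q′) and, if so, its cost. The definitions determine each record from those of the predecessors, so this takes polynomially many steps. The optimal cost is found by proposition 1, and so membership in O can be tested. Theorem 1 applies. QED

**Corollary 1.** For a finite monotonic sequential decision process, even with nondeterministic transitions, the optimal sequences of length n can be approximately counted and sampled as in theorem 1. The number of steps, in the sense of theorem 2, is polynomial in n, the size of the automaton and 1/ε.

proof: Use the scheme of section 2. The function at each product state is the cost function of its transition, applied to the first argument. The cost of a sequence is that of its cheapest accepting run. QED

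Optimality here refers to the cost function of the process. If that function is a surrogate which favors only some optimal solutions of an underlying problem, then only those are recovered.

**Corollary 2.** There is an FPRAS for the number of words of length n that have a parse of cost at most γ in a given grammar. The grammar is in Chomsky normal form, may be ambiguous, and has additive rational rule costs. The costs and γ are given in binary and n in unary.

proof: Use a state for each nonterminal and interval of positions, omitting those that derive nothing. Intervals of length one give initial states. A longer interval gives a choice, over rules and split points, of product states. Each product state adds the cost of its rule to the two costs it receives. QED

**Corollary 3.** Let the arcs of an acyclic network have independent random lengths, each with an explicitly listed finite rational distribution. There is an FPRAS for the probability that the longest path from source to sink has length at least γ. There is also an FPRAS for the probability that the shortest such path has length at most γ.

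proof: Order the arcs by a topological order of their tails, so that every path uses its arcs in increasing order. Let the i-th decision be the length of the i-th arc. Its mass is its probability multiplied by a common denominator Δᵢ for that arc. Values of probability zero are omitted.

Form an automaton whose states are the vertices, starting at the source and accepting at the sink. On reading the length of arc i it may stay where it is at no cost. If it is at the tail of that arc, it may instead move to the head and pay the length.

The cost of a sequence is then the length of a shortest path under the lengths it specifies. The second probability is μ(O)/∏Δᵢ, where O is the set of sequences of cost at most γ, and theorem 2 applies. Negating the lengths gives the first probability. QED

The first probability in corollary 3 is the chance that a PERT project takes time γ or more. Computing it exactly is #P-hard (Hagstrom 1988). The error here is relative, so the probability may be exponentially small. The second probability includes two-terminal reliability in acyclic networks, for which an FPRAS is given in (Feng and Guo 2024, Amarilli et al. 2024).

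## 6. Representations by representative sets.

Define the set C(q) of *completions* of a state by working backward from q*, taking the least sets that satisfy three conditions.

* The empty set is a completion of q*.
* A completion of a choice state is a completion of each of its predecessors.
* If y is a completion of a product state and x₂∈L(q₂), then y∪x₂∈C(q₁). The same holds with the indices exchanged.

A completion of q is disjoint from E(q). A subset X′ ⊆ X *represents* X ⊆ L(q) if, for every y∈C(q) such that x∪y∈O for some x∈X, there is an x′∈X′ with x′∪y∈O.

**Theorem 3.** Let O be any subset of L(q*), and fix any selector. Suppose that, for every nonempty X ⊆ L(q), the rule π_q returns a nonempty subset of at most b_q members that represents X. Then all conclusions of theorem 1 hold.

proof: Let R(q) consist of the sets T(q,y) = {x∈L(q) | x∪y∈O}, for y∈C(q). Taking y = ∅ gives (R1). The section of T(q,y) through x₂ is T(q₁,y∪x₂), and symmetrically, which gives (R2). For a predecessor q′ of a choice state, T(q′,y) = T(q,y)∩L(q′), which gives (R3). Condition (1) is the definition of representation. QED

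The following source of pruning rules is known (Bodlaender et al. 2015, Fomin et al. 2016).

**Lemma 5.** Let costs be additive over E, and let O consist of the feasible solutions of cost at most γ. Suppose there are vectors φ(x), ψ(y) of dimension ρ ≥ 1 over a field such that, for x∈L(q) and y∈C(q),

x∪y is feasible iff ⟨φ(x),ψ(y)⟩ ≠ 0.  (10)

Then every X ⊆ L(q) is represented by a subset of at most ρ members that does not depend on γ.

proof: Keep a minimum cost basis of the vectors φ(x), x∈X. If all these vectors vanish, keep any one member. Every φ(x) is a linear combination of kept vectors whose costs are at most that of x. If x∪y∈O, one of these vectors has nonzero product with ψ(y), and its partial solution x′ satisfies x′∪y∈O. QED

**Corollary 4.** In each case below, let rational additive costs be given. The feasible solutions of least cost, or those of cost at most a given bound, can be approximately counted and sampled as in theorem 1. The running time is the stated factor times a polynomial in the input length and 1/ε.

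(i) Hamiltonian cycles of a graph given with a path decomposition of width k: factor 4.28^k.

(ii) Connected vertex sets of a graph given with a tree decomposition of width k: factor 2^{O(k)}.

(iii) Common bases of ℓ matroids given by k×n matrices of rank k, over the rationals or a fixed finite field: factor 2^{O(kℓ)}.

proof: The appendix gives schemes with disjoint choices, vectors satisfying (10), and the resulting time bounds. The rules of lemma 5 do not depend on γ, so proposition 1 finds the least cost. Apply theorem 3. QED

For comparison with (i), under the Strong Exponential Time Hypothesis the Hamiltonian cycles cannot be counted exactly in time (6−δ)^k times a polynomial, for any δ>0, even without costs (Curticapean et al. 2018).

## 7. Conclusion.

For exact purposes, weak and strong representations are exponentially far apart. For approximate counting and sampling the gap is polynomial, provided that the program is acyclic, combines disjoint scopes and prunes hereditarily. A rule designed to preserve one optimal solution then suffices to estimate how many there are and to produce each with nearly its fair probability. The examples of section 3 show that, under the usual complexity assumptions, neither the approximation nor the heredity can be removed. The polynomial overhead has not been optimized, and whether the randomization can be removed is not settled here.

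## Appendix

This appendix supplies the schemes for corollary 4. Each starts from initial states with family {∅} and dummy scopes of their own. A decision e is taken or declined by a product with an initial state of scope {e}, whose only member is {e} or ∅. These initial states need no pruning. A product formed as one alternative of a choice state has the completions of that state and uses the same vectors. States with empty families are omitted. In all three schemes, d, m and log N are polynomial in the input length.

**(i) Hamiltonian cycles.** Two published results are used.

* For a nonempty set U of even size, there are ρ = 2^{|U|/2−1} explicit pairs (A_j,B_j) of perfect matchings of U, each computable in polynomial time, with the following property. Let [P,P′] be 1 if the matchings P and P′ together form a single cycle and 0 otherwise, where a doubled edge counts as a cycle. Then [P,P′] ≡ Σ_j [P,A_j][P′,B_j] (mod 2) (Cygan et al. 2018).
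* A minimum cost basis among h vectors of GF(2)^ρ can be found with O((h+ρ)ρ^{ω−1}) operations after sorting (Bodlaender et al. 2015). Here ω>2 is any attainable exponent of matrix multiplication, and we take ω = 2.373.

Assume the graph is simple and has no isolated vertex. Order its edges e₁,e₂,… by the first bag that contains them. For each i, at most k+1 vertices meet both an edge up to eᵢ and a later edge.

A state is a pair (i,δ), where δ assigns 0, 1 or 2 to each vertex. It must assign 0 to vertices that meet no edge up to eᵢ, and 2 to vertices that meet no later edge. The family L(i,δ) consists of the subsets of {e₁,…,eᵢ} with degree vector δ. It is the disjoint union of at most two products with states of stage i−1, according to whether eᵢ is taken. The final family is the set of 2-factors. Every completion y of (i,δ) consists of later edges and has degree vector 2−δ.

Let U = δ⁻¹(1), and suppose first that U is nonempty. Each of x and y consists of cycles and of paths that pair up U. Their union is a Hamiltonian cycle exactly when neither contains a cycle and the two pairings form a single cycle. Set φ(x) = 0 if x contains a cycle, and otherwise φ(x) = ([P,A_j])_j, where P is the pairing of x. Define ψ likewise from the B_j. Then (10) holds over GF(2).

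If U is empty, x and y are vertex-disjoint unions of cycles that together cover the graph. Let φ and ψ both be the indicator of being empty or a Hamiltonian cycle. Then (10) holds with ρ = 1.

The set U changes by at most two vertices from one stage to the next. So the state (i,δ) has O(K·2^{|U|/2}) candidates. Computing their vectors and pruning takes time 2^{ω|U|/2} times a polynomial. The sum of 2^{ω|U|/2} over all δ at one stage is at most (2+2^{ω/2})^{k+1}, and 2+2^{ω/2} < 4.28.

**(ii) Connected vertex sets.** Call the graph G, and regard the empty set as not connected. Use a nice tree decomposition whose root and leaf bags are empty. For a tree node τ, let F_τ be the set of vertices forgotten at or below τ. For each subset S of its bag there is a state (τ,S), whose family consists of all subsets of F_τ. Write τ′, or τ₁ and τ₂, for the children of τ.

* If τ introduces v, the state has the single predecessor (τ′,S∖{v}).
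* If τ is a join node, the state is the product of (τ₁,S) and (τ₂,S).
* If τ forgets v, the state is the choice between (τ′,S) with v declined and (τ′,S∪{v}) with v taken.

By induction from the root, every completion y of (τ,S) avoids F_τ and meets the bag exactly in S. The bag separates F_τ from the remaining vertices. Hence G[x∪y] is the union of G[x∪S] and G[y], which overlap in S.

If S is nonempty, fix v₀∈S and index the coordinates by the sets S′ with v₀∈S′ ⊆ S. Let the coordinate S′ of φ(x) be 1 if every component of G[x∪S] meets exactly one of S′ and S∖S′, and 0 otherwise. Define ψ(y) in the same way from G[y].

If a component of either graph misses S, then G[x∪y] is disconnected and the inner product is 0. Otherwise the inner product is 2^{c−1}, where c is the number of components of G[x∪y]. Thus (10) holds over GF(2), with ρ ≤ 2^k.

If S is empty, x∪y is connected exactly when one of x, y is empty and the other is connected. The two cases are exclusive, which gives (10) with ρ = 2.

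The number of states, the table sizes and the pruning times are all 2^{O(k)} times a polynomial.

**(iii) Common bases.** For 0 ≤ j ≤ k, let L(i,j) consist of the j-subsets of the first i columns. It is a disjoint choice according to whether column i is taken, and the final state is (n,k). A completion y consists of k−j later columns.

By Laplace expansion, the determinant of each matrix on x∪y is the inner product of the vector of j×j minors on x with a signed vector of complementary minors on y. Let φ(x) and ψ(y) be the tensor products of these vectors over the ℓ matrices. Their inner product is the product of the ℓ determinants, so (10) holds with ρ ≤ 2^{kℓ}. Gaussian elimination gives the stated time.
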